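# The Limits of Randomized Perturbation Matrices in Collusion-Proof Privacy-Preserving Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FRAPP framework of Agrawal and Haritsa, each client perturbs a categorical record using a matrix of amplification at most $\gamma$, and this matrix may itself be random. We determine how much accuracy such randomization can deliver when a trusted dealer draws the matrices *jointly*, independently of the data, and each client's guarantee must survive the disclosure of all the other matrices.

Suppose that $N$ clients each hold one of $n$ record values and send one of $m$ possible reports. For fixed $n,m,\gamma$, we show that the least worst-case squared error of the reconstructed counts, over all reconstruction methods, is $(C+o(1))N$. Here $C=(1-\frac1n)(\frac{n-1}{d}-1)$, and $d$ is the value of an optimization problem for a single client. We prove that $d=\Theta(\min\{n,m,\gamma\log_\gamma m\})$ for $\gamma\ge2$, and compute $d$ exactly for boolean records. For square matrices, $C\sim n/(\gamma\log_\gamma n)$ as $\gamma$ and $\log_\gamma n$ tend to infinity. In this regime, the gain over the optimal locally private scheme is asymptotic to $4\log_\gamma n$.

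## 1 Introduction

People who are asked for sensitive information may answer only if their answers are deniable. A health agency, for instance, may want to know how many patients have each combination of symptoms, while no patient wants her own combination on file. Random perturbation addresses this conflict: clients distort their records before sending them, and the miner corrects for the distortion in the aggregate.

Agrawal and Haritsa [1] described such techniques by a perturbation matrix subject to the amplification constraint of [2], now also known as $(\ln\gamma)$-local differential privacy. For records with $n$ possible values they proposed the *gamma-diagonal* matrix, which has condition number $c=1+n/(\gamma-1)$. They further proposed that each client draw her matrix at random and keep it secret. Their analysis identifies two opposing effects. Differences between the clients' matrices reduce the variance of the reports, while the deviation of the average matrix from its expectation introduces a new error.

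If the matrices are drawn independently, the two effects cancel exactly, because the reports have the same distribution as under the expected matrix. The idea can therefore improve accuracy only if the draws are dependent. In this paper, we ask how far it can then be taken.

### 1.1 Coordinated Perturbation

We let a dealer draw all the matrices before the data are collected. The dealer is trusted to sample correctly and to keep the result secret, but sees neither records nor reports. This assumption goes beyond [1]. The clients, however, need not trust each other: we require the amplification bound to hold even if all the other clients give their matrices to the miner.

Correlated noise is known to be very effective when clients may send real numbers [8, 9]. In FRAPP, a report is just another record from the same finite domain, and this restriction determines the attainable accuracy. The table gives the squared error per client, where first $N\to\infty$, and then $\gamma$ and $\log_\gamma n$ tend to infinity.

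| Scheme | Error per client |
|---|---|
| Gamma-diagonal, fixed or independently randomized [1] | $\sim (n/\gamma)^2$ |
| Optimal local scheme, any number of report values [3, 5] | $\sim 4n/\gamma$ |
| Gamma-diagonal, coordinated (Section 3.2) | $\sim n/\gamma$ |
| Optimal coordinated square matrices (Theorems 1 and 2) | $\sim n/(\gamma\log_\gamma n)$ |

### 1.2 Contributions

Our results concern one-round schemes and the squared error of the reconstructed counts. They are as follows:

- The exact leading constant of the optimal collusion-proof error as $N\to\infty$, for every fixed $n,m\ge2$ and $\gamma>1$. For additive reconstruction, such as matrix inversion, the same constant is optimal even if each report need only be private in isolation.
- Bounds on the quantity $d$ that governs this constant. They are tight up to absolute factors for all $\gamma\ge2$, and asymptotically sharp when $\gamma$, $\log_\gamma m$ and $n/(\gamma\log_\gamma m)$ tend to infinity.
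- A closed form for boolean records and any number of report values.
- A coordinated gamma-diagonal scheme whose limiting error per client is linear, rather than quadratic, in the condition number.

### 1.3 Organization

Section 2 defines the framework and states the characterization of the optimal error. Section 3 constructs the schemes, and Section 4 proves the matching lower bound. Section 5 evaluates the single-client problem, and Section 6 illustrates the results numerically. Related work is reviewed in Section 7, and Section 8 concludes.

## 2 The Coordinated Framework

**Data Model.** Client $i\in[N]$ holds a record $u_i\in[n]$, where $n\ge2$. The miner wants the count vector $X=\sum_i e_{u_i}$, where $e_u$ is the $u$-th unit vector. Norms are Euclidean, and the variance of a random vector is the sum of the variances of its coordinates. We write

$$\bar e_u=e_u-\tfrac1n\mathbf 1,\qquad s=\|\bar e_u\|^2=1-\tfrac1n .$$

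**Perturbation Model.** The dealer draws a public seed $\omega$ and column-stochastic $m\times n$ matrices $\tilde A_1,\dots,\tilde A_N$, where $m\ge2$. Their joint distribution is arbitrary, but does not depend on the records. Client $i$ receives $\tilde A_i$ and uses her own coins to draw a report $V_i\in[m]$ from column $u_i$.

### 2.1 Privacy Guarantees

Fix $\gamma>1$. A matrix $A$ is *$\gamma$-amplifying* if

$$A_{vu}\le\gamma A_{vu'}\qquad\text{for all }v,u,u'. \tag{1}$$

A scheme is *marginally private* if, for each $i$, the matrix $E[\tilde A_i\mid\omega]$ almost surely satisfies (1). It is *collusion-proof* if the same holds for $E[\tilde A_i\mid\omega,(\tilde A_j)_{j\ne i}]$. The second condition implies the first. It gives each client amplification at most $\gamma$ against a miner who sees all the reports, together with the records and matrices of all the other clients.

It is convenient to draw a client's answers to all $n$ possible records in advance. This gives a random map $f_i:[n]\to[m]$, which we call her *key*, with $V_i=f_i(u_i)$. Conversely, a key is a perturbation matrix with entries 0 and 1.

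A distribution $\nu$ on keys is *$\gamma$-admissible*, or simply admissible, if the matrix $A_{vu}=\nu\{f:f(u)=v\}$ satisfies (1). Mixtures of admissible distributions are admissible. Hence, in a collusion-proof scheme, the distribution of $f_i$ given $\omega$ and all the other keys is admissible.

### 2.2 Reconstruction Model

The miner computes an estimate $\widehat X$ from $\omega$ and $V=(V_1,\dots,V_N)$. The *error* of the scheme is the maximum of $E\|\widehat X-X\|^2$ over all databases.

We call the reconstruction *additive* if $\widehat X=\sum_i g_i(\omega,V_i)$. FRAPP's estimate $A^{-1}Y$, where $Y$ is the count vector of the reports, is additive.

### 2.3 Estimation Error

Consider one client, with key $f\sim\nu$ and an independent uniform record $U$. For a decoding table $g:[m]\to\mathbb R^n$, put

$$a=E\langle g(f(U)),\bar e_U\rangle,\qquad b=E\,\mathrm{Var}\big(g(f(U))\mid f\big).$$

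Here $a$ measures the signal in the decoded report, and $b$ is the variance that remains once the key is fixed. Define the *effective dimension*

$$d=d(n,m,\gamma)=\sup_{\nu\text{ admissible},\ g}\ \frac{n\,a^2}{b}, \tag{2}$$

where $0/0=0$.

Let $B_f$ be the $n\times n$ matrix whose columns are the vectors $g(f(u))$ minus their average. Then $na=E\operatorname{tr}B_f$ and $nb=E\|B_f\|_F^2$. Since $(\operatorname{tr}B_f)^2\le\operatorname{rank}(B_f)\|B_f\|_F^2$, we obtain

$$d\le\min\{n,m\}-1. \tag{3}$$

Lemma 2 below, with $k=1$ and $r=2$, shows that $d>0$. We set

$$\lambda=\frac d{n-1},\qquad C=s\Big(\frac1\lambda-1\Big).$$

**Theorem 1.** *Fix $n,m\ge2$ and $\gamma>1$, and let $N\to\infty$.*

*(a) There are collusion-proof schemes with additive reconstruction and error at most $(C+o(1))N$.*

*(b) Every collusion-proof scheme has error at least $CN-O(N^{3/4})$, whatever its reconstruction method. So does every marginally private scheme with additive reconstruction.*

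## 3 Coordinating the Perturbation Matrices

Part of each client's error depends only on her key. We could cancel this part by issuing every key exactly its expected number of times, but then $N-1$ keys would reveal the last one. We therefore penalize imbalance without forbidding it.

### 3.1 Balancing the Keys

Let $\nu$ be a distribution whose support consists of $K$ keys, and let $0<\beta\le1$. For a list $f_1,\dots,f_\ell$, let $T_f$ be the number of occurrences of $f$, and put $\Delta=\sum_f|T_f-\ell\nu(f)|$. The *balanced draw* selects the list with probability proportional to

$$e^{-\beta\Delta}\prod_{i=1}^{\ell}\nu(f_i).$$

We use Hoeffding's variance formula for permutation sums [12], applied to each coordinate. For an $\ell\times\ell$ array of vectors $z_{ij}$, with $\ell\ge2$, and a uniform permutation $\sigma$, it gives

$$\mathrm{Var}\sum_i z_{i\sigma(i)}=\frac1{\ell-1}\sum_{i,j}\|z_{ij}-z_{i\cdot}-z_{\cdot j}+z_{\cdot\cdot}\|^2\le\frac1{\ell-1}\sum_{i,j}\|z_{ij}\|^2, \tag{4}$$

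where a dot denotes averaging over an index.

**Lemma 1.** *The balanced draw has the following properties.*

*(i) If $\nu$ is $\gamma e^{-2\beta}$-admissible, then the distribution of each key given the others is $\gamma$-admissible.*

*(ii) Let $\mu,y_1,\dots,y_\ell$ be vector-valued functions of a key, each with $\nu$-mean zero and with values of norm at most $B$. Then $R=\sum_i(\mu(f_i)+y_i(f_i))$ satisfies*

$$\|ER\|=O(\log(\ell+1)),\qquad E\|R\|^2\le\sum_iE_\nu\|y_i\|^2+O(\log^2(\ell+1)).$$

*The implied constants depend only on $K$, $\beta$ and $B$.*

**Proof.** Changing one key changes $\Delta$ by at most 2. The conditional distribution of that key is therefore $\nu$ reweighted by factors whose ratios are at most $e^{2\beta}$. This proves (i).

For (ii), we first bound $\Delta$. Under independent sampling from $\nu$, a most likely count vector $(t_f)$ has probability at least $(\ell+1)^{-K}$. Moving one occurrence from $f'$ to $f$ cannot increase its probability, so $(t_f+1)\nu(f')\ge t_{f'}\nu(f)$. Summing over $f'$ gives $t_f+1\ge\ell\nu(f)$, and hence this vector has $\Delta\le2K$.

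The normalizing constant of the balanced draw is thus at least $(\ell+1)^{-K}e^{-2K}$. Its reciprocal equals $Ee^{\beta\Delta}$. Applying Markov's inequality and integrating the tail gives $E\Delta^2=O(\log^2(\ell+1))$.

Given the counts $T$, the keys are in uniformly random order. Therefore

$$E[R\mid T]=\sum_f\Big(\frac{T_f}\ell-\nu(f)\Big)\sum_i\big(\mu(f)+y_i(f)\big),$$

which has norm at most $2B\Delta$. Moreover, $\sum_i\mu(f_i)$ is determined by $T$. For $\ell\ge2$, Equation (4) now gives

$$\mathrm{Var}(R\mid T)\le\frac1{\ell-1}\sum_{i,f}T_f\|y_i(f)\|^2\le\sum_iE_\nu\|y_i\|^2+2B^2(1+\Delta).$$

For $\ell=1$ the conditional variance is zero. Averaging over $T$ completes the proof. ∎

### 3.2 The Gamma-Diagonal Matrix

Take $1<\gamma'<\gamma$ and put $q=(\gamma'-1)/(\gamma'+n-1)$. Let the key be the identity with probability $q$, and otherwise a constant map with a uniformly random value $w$. The expected matrix $A$ is the gamma-diagonal matrix with parameter $\gamma'$, and $A^{-1}e_v=\bar e_v/q+\mathbf 1/n$.

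Under matrix inversion, client $i$ contributes the error $\mu(f_i)+y_i(f_i)$, where

$$(\mu,y_i)=\begin{cases}\big(0,\ (1/q-1)\bar e_{u_i}\big)&\text{for the identity key,}\\ \big(\bar e_w/q,\ -\bar e_{u_i}\big)&\text{for the constant key }w.\end{cases}$$

Both functions have mean zero, and

$$E\|\mu+y_i\|^2=s(q^{-2}-1),\qquad E\|y_i\|^2=s(q^{-1}-1).$$

Independent keys incur the first error per client. By Lemma 1, a balanced draw with small enough $\beta$ is collusion-proof, and incurs only the second, up to $O(\log^2N)$ in total.

As $\gamma'\to\gamma$, the value $1/q$ tends to the condition number $c$. Coordination thus lowers the limiting error per client from $s(c^2-1)$ to

$$s(c-1)=\frac{n-1}{\gamma-1}. \tag{5}$$

This scheme needs no public seed.

### 3.3 General Keys

A general key distribution may treat different records differently. We remove this asymmetry with public random permutations.

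**Proof of Theorem 1(a).** Fix $\eta>0$, and choose $(\nu,g)$ that nearly attain (2). We modify them as follows:

1. Mix a small amount of the uniform distribution on constant keys into $\nu$. This multiplies $a$ and $b$ by the same factor close to 1, and makes $\nu$ admissible for some $\gamma e^{-2\beta}<\gamma$.
2. Project the values of $g$ onto $\mathbf 1^\perp$. This preserves $a$ and does not increase $b$.
3. Translate and scale $g$ so that $Eg(f(U))=0$ and $a=s$. This preserves $a^2/b$.

Since $ns^2/d=s/\lambda$, we can ensure that $b-s\le C+\eta$. Define

$$\mu(f)=\frac1n\sum_ug(f(u)),\qquad y(f,u)=g(f(u))-\mu(f)-\bar e_u,\qquad \bar y(u)=E_\nu\, y(f,u).$$

Then $E_\nu\mu=0$, and

$$E\|y(f,U)\|^2=b-2a+s=b-s,\qquad E\langle\bar y(U),\bar e_U\rangle=a-s=0. \tag{6}$$

The seed consists of independent uniform permutations $\sigma_1,\dots,\sigma_N$ of $[n]$. Let $P_i$ be the matrix with $P_ie_u=e_{\sigma_i(u)}$. The dealer groups together the clients with the same permutation, and makes an independent balanced draw for each group. Client $i$ reports $V_i=f_i(\sigma_i(u_i))$. This is collusion-proof by Lemma 1(i). The miner outputs

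$$\widehat X=\sum_i\big(P_i^{-1}g(V_i)+\mathbf 1/n\big).$$

For any database, $\widehat X-X=R+\sum_iz_i$, where

$$z_i=P_i^{-1}\bar y(\sigma_i(u_i)),\qquad R=\sum_iP_i^{-1}\big[\mu(f_i)+y(f_i,\sigma_i(u_i))-\bar y(\sigma_i(u_i))\big].$$

The vector $Ez_i$ lies in $\mathbf 1^\perp$ and is invariant under all permutations fixing $u_i$, so it is a multiple of $\bar e_{u_i}$. By (6) it is also orthogonal to $\bar e_{u_i}$, and hence is zero. The $z_i$ are independent, so

$$E\Big\|\sum_iz_i\Big\|^2=N\,E\|\bar y(U)\|^2 .$$

Given the seed, $R$ is a sum over at most $n!$ independent groups. Lemma 1(ii) gives $\|E[R\mid\omega]\|=O(\log N)$ and

$$E\|R\|^2\le N\,E\|y(f,U)-\bar y(U)\|^2+O(\log^2N).$$

The $z_i$ are functions of the seed, so the cross term is $O(\sqrt N\log N)$. By (6), the total error is at most $N(b-s)+o(N)$. Letting $\eta\to0$ slowly with $N$ proves the claim. ∎

## 4 The Limits of Coordination

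The schemes above use a simple form of dependence and a simple decoder. A dealer could also use secret sharing, and a miner could decode many reports jointly. We now show that neither improves the leading constant.

**Proof of Theorem 1(b).** We first bound the error on random databases, and then pass to the worst case.

*One client.* For admissible $\nu$, any $g$ and uniform $U$,

$$E\,\mathrm{Var}\big(g(f(U))-e_U\mid f\big)=b-2a+s\ \ge\ s-\frac{a^2}b\ \ge\ s(1-\lambda).$$

Now let $U$ have distribution $p$, where $p_u\propto e^{\theta_u}$ and $\theta\in[-\tau,\tau]^n$. Then $p_u\ge e^{-2\tau}/n$. The identity $\mathrm{Var}\,z(U)=\frac12\sum_{u,u'}p_up_{u'}\|z(u)-z(u')\|^2$ gives

$$E\,\mathrm{Var}\big(g(f(U))-e_U\mid f\big)\ge e^{-4\tau}s(1-\lambda). \tag{7}$$

*Random databases.* Let the records $U_1,\dots,U_N$ be independent with distribution $p$. We claim that every permitted estimate $\widetilde X$ satisfies

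$$E\|\widetilde X-X\|^2\ge Ne^{-4\tau}s(1-\lambda). \tag{8}$$

For additive reconstruction, condition on the seed and all the keys. The clients' errors are then independent, so their variances add. By marginal privacy, (7) applies to each client given the seed, and (8) follows.

For a collusion-proof scheme, reveal the clients one at a time:

$$M_k=E\big[X\mid\omega,V,(f_j,U_j)_{j\le k}\big].$$

This martingale starts at the best estimate $M_0$ and ends at $M_N=X$. Hence

$$E\|\widetilde X-X\|^2\ge\sum_{k=1}^NE\|M_k-M_{k-1}\|^2 .$$

Fix $k$, and let $W=(\omega,(f_j,U_j)_{j<k},(V_j)_{j>k})$. We make three observations.

- $M_{k-1}$ is a function of $W$ and $V_k$, say $g_W(f_k(U_k))$.
- $U_k$ is independent of $(W,f_k,(U_j)_{j\ne k})$. Thus $M_k-e_{U_k}$ is a function of $(W,f_k)$ alone.
- $W$ is determined by the seed and by the other clients' keys and records. Thus the distribution of $f_k$ given $W$ is admissible.

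The first two give

$$E\|M_k-M_{k-1}\|^2\ge E\,\mathrm{Var}\big(g_W(f_k(U_k))-e_{U_k}\mid W,f_k\big),$$

and the third allows us to apply (7) given $W$. This proves (8).

*Worst-case databases.* Let $\mathcal E$ be the error of the scheme. We may assume that $\mathcal E\le CN$. Put $D=\widehat X-X$, so that $\|E_\theta D\|\le\sqrt{\mathcal E}$ for every $\theta$. Differentiating the distribution of the records gives

$$\frac{\partial}{\partial\theta_u}E_\theta D_u=E_\theta\big[D_u(X_u-Np_u)\big].$$

The average of this derivative over $[-\tau,\tau]^n$ has absolute value at most $\sqrt{\mathcal E}/\tau$. Hence some $\theta$ in this cube satisfies

$$E_\theta\langle D,X-Np\rangle\ge-n\sqrt{\mathcal E}/\tau .$$

For this $\theta$, apply (8) to $\widetilde X=\lambda\widehat X+(1-\lambda)Np$, which is additive if $\widehat X$ is. We have $\widetilde X-X=\lambda D-(1-\lambda)(X-Np)$ and $E\|X-Np\|^2\le Ns$. Therefore

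$$Ne^{-4\tau}s(1-\lambda)\le\lambda^2\mathcal E+(1-\lambda)^2Ns+n\sqrt{\mathcal E}/\tau .$$

Taking $\tau=N^{-1/4}$ yields $\lambda^2\mathcal E\ge Ns\lambda(1-\lambda)-O(N^{3/4})$, as required. ∎

The bound also extends to smaller coalitions. Say that a scheme *resists $t$ colluders* if, on every database, the expected matrix of each client satisfies (1) given the seed, the matrices of any $t$ other clients, and the reports of the remaining $N-t-1$ clients.

**Corollary 1.** *For fixed $n,m,\gamma$ and $1\le t<N$, every scheme that resists $t$ colluders has error at least $Ct-O(t^{3/4})$.*

**Proof.** Fix the records of all but $t+1$ clients, and append their reports to the seed. The other $t+1$ clients form a collusion-proof scheme. Subtract the known counts from $\widehat X$ and apply Theorem 1(b). ∎

## 5 Choice of Perturbation Keys

It remains to evaluate $d$. We first present a family of keys that generalizes Section 3.2, and then show that it cannot be substantially improved for $\gamma\ge2$.

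### 5.1 Multiset Keys

**Lemma 2.** *Let $k\ge1$ and $2\le r\le n$ be integers with $\binom{r+k-1}{k}\le m$. Then*

$$d\ \ge\ \frac{r\lfloor n/r\rfloor}{n}\cdot\frac{k(\gamma-1)(r-1)}{k\gamma+r-1}. \tag{9}$$

**Proof.** Choose $r$ disjoint cells in $[n]$, each of size $z=\lfloor n/r\rfloor$. A report will be a multiset of $k$ cells, and there are $m_k=\binom{r+k-1}k$ such multisets. Put

$$q=\frac{k(\gamma-1)}{k\gamma+r-1}.$$

With probability $1-q$, the key is constant, with a uniformly random value. With probability $q$, it contains a uniformly random multiset of $k-1$ cells, to which the client adds the cell $j(u)$ of her record. For a record outside all the cells, $j(u)$ is chosen uniformly as part of the key.

For a record in cell $j$, the report $v$ has probability

$$\frac{1-q}{m_k}+\frac{q}{m_{k-1}}\,1\{j\in v\}.$$

Since $m_k/m_{k-1}=(r+k-1)/k$, the two possible values have ratio exactly $\gamma$. The columns of the remaining records are averages of these columns. The distribution is therefore admissible.

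Let $g(v)$ be the sum, with multiplicity, of the indicator vectors of the cells in $v$. Only the added cell $j(U)$ contributes to $a$ and $b$. It contains $U$ with probability $rz/n$, and its unconditional distribution is uniform. Thus

$$a=q\,\frac{(r-1)z}n,\qquad b\le qz\Big(1-\frac1r\Big).$$

Substitution in (2) gives (9). ∎

For $k=1$ and $r=n$, these are the gamma-diagonal keys. Larger values of $k$ spend the same report space on several coarse symbols in place of one exact symbol.

### 5.2 Large Domains

**Theorem 2.**

*(a) For all $n,m\ge2$ and $\gamma\ge2$, with absolute implied constants,*

$$d=\Theta\big(\min\{n,\ m,\ \gamma\log_\gamma m\}\big).$$

*(b) As $\gamma\to\infty$, uniformly in $n$ and $m$,*

$$d\le\Big(1+O\Big(\frac{\ln\ln\gamma}{\ln\gamma}\Big)\Big)\gamma\log_\gamma m .$$

*If also $\log_\gamma m\to\infty$ and $n/(\gamma\log_\gamma m)\to\infty$, then $d\sim\gamma\log_\gamma m$ and $C\sim n/(\gamma\log_\gamma m)$.*

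**Proof.** For the upper bounds, we turn a key distribution into a machine with $m$ states that reads a stream of independent records. A large value of $d$ forces the machine to remember many past records, whereas its state has entropy at most $\ln m$.

*The machine.* Let $\nu$ be admissible with matrix $A$, and let $\pi$ be the distribution of $f(U)$. Discard reports of probability zero. Start from $S_0\sim\pi$. At step $t$, draw a key from the distribution of $f$ conditional on $f(U)=S_{t-1}$. Apply this key to a fresh uniform record $U_t$, and call the result $S_t$.

This Markov chain is stationary, and $(U_t,S_t)$ is distributed as $(U,f(U))$. Its transition operator $Q$ on $L^2(\pi)$ satisfies

$$\langle x,Qy\rangle_\pi=E\big[x(f(U))\,y(f(U'))\big],$$

where $U'$ is an independent copy of $U$. Hence $Q$ is self-adjoint, with eigenvalues in $[0,1]$. Define

$$h_u(v)=\frac{A_{vu}}{\pi_v}-1,\qquad \varphi(t)=\frac1n\sum_u\langle h_u,Q^th_u\rangle_\pi,\qquad \Phi=\sum_{t\ge0}\varphi(t).$$

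The sequence $\varphi$ is nonnegative and nonincreasing. By (1), $-1\le h_u\le\gamma-1$. Since $Q$ is an averaging operator, the same bounds hold for $Q^th_u$.

If $g_u$ denotes the $u$-th coordinate of $g$, then

$$a=\frac1n\sum_u\langle g_u,h_u\rangle_\pi,\qquad b=\sum_u\langle g_u,(I-Q)g_u\rangle_\pi .$$

When $\Phi$ is finite, each $h_u$ is orthogonal to the eigenvectors of eigenvalue 1. The Cauchy–Schwarz inequality in an eigenbasis of $Q$ then gives $na^2\le b\,\Phi$. Thus

$$d\le\Phi. \tag{10}$$

*Its memory.* Put $\psi(y)=(1+y)\ln(1+y)-y$. Given $U_1=u$, the state $S_{1+t}$ has density $1+Q^th_u$ with respect to $\pi$. The mutual information between $U_1$ and this state is therefore

$$I_t:=I(U_1;S_{1+t})=\frac1n\sum_uE_\pi\,\psi(Q^th_u).$$

By stationarity and the independence of the records, for every $H$,

$$\sum_{t=0}^{H-1}I_t=\sum_{j=1}^HI(U_j;S_H)\le I(U_1,\dots,U_H;S_H)\le\ln m. \tag{11}$$

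*Upper bound in (a).* The function $\psi(y)/y^2=\int_0^1\frac{1-x}{1+xy}\,dx$ is decreasing. As $Q^th_u\le\gamma-1$, this gives

$$\varphi(2t)\le\frac{(\gamma-1)^2}{\psi(\gamma-1)}\,I_t .$$

Since $\Phi\le2\sum_t\varphi(2t)$, Equations (10) and (11) yield, for every $\gamma>1$,

$$d\le\Phi\le\frac{2(\gamma-1)^2}{\gamma\ln\gamma-\gamma+1}\,\ln m. \tag{12}$$

For $\gamma\ge2$ the right side is $O(\gamma\log_\gamma m)$. Together with (3), this proves the upper bound in (a).

*Upper bound in (b).* For large $\gamma$, Equation (12) is too weak by a factor of 2. To remove it, we pair each time $t$ with a much smaller time. Let

$$J=\lceil\ln\gamma\rceil,\qquad L=\ln\frac{\gamma-1}J,$$

so that $L>0$ for large $\gamma$. We use Young's inequality $xy\le\psi(y)+e^x-1-x$. Since $(e^x-1-x)/x^2$ is increasing, we also have $e^x-1-x\le e^Lx^2/L^2$ for $x\le L$.

Apply these inequalities pointwise with

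$$y=Q^th_u,\qquad x=\frac L{\gamma-1}\,Q^{\lfloor t/J\rfloor}h_u .$$

Averaging over $\pi$ and $u$ gives

$$\frac L{\gamma-1}\,\varphi\big(t+\lfloor t/J\rfloor\big)\le I_t+\frac{e^L}{(\gamma-1)^2}\,\varphi\big(2\lfloor t/J\rfloor\big).$$

Now sum over $t\ge0$. The indices on the left run through the first $J$ integers of each block of $J+1$. As $\varphi$ is nonincreasing, their $\varphi$-values sum to at least $J\Phi/(J+1)$. The $\varphi$-values on the right sum to at most $J\Phi$. Since $\Phi$ is finite by (12), and $Je^L=\gamma-1$, we can rearrange to obtain

$$\Big(\frac{JL}{J+1}-1\Big)\Phi\le(\gamma-1)\ln m .$$

The factor in parentheses is $\ln\gamma-O(\ln\ln\gamma)$, which proves the upper bound in (b).

*Lower bound in (a).* For $\gamma\ge2$, the right side of (9) is at least $\min\{k\gamma,r\}/16$. We also have

$$\binom{r+k-1}k\le\big(e(1+r/k)\big)^k. \tag{13}$$

If $m<\gamma^4$, take $k=1$ and $r=\min\{n,m\}$. Otherwise, take $k=\lfloor\frac14\log_\gamma m\rfloor$ and $r=\min\{n,\lfloor k\gamma\rfloor\}$. The latter choice satisfies the hypothesis of Lemma 2 by (13), because $e(1+\gamma)\le\gamma^4$. In both cases,

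$$d\ge\tfrac1{256}\min\{n,m,\gamma\log_\gamma m\}.$$

*Lower bound in (b).* Take

$$w=\min\Big\{\ln\gamma,\ \sqrt{\frac n{\gamma\log_\gamma m}}\Big\},\qquad k=\Big\lfloor\frac{\ln m}{\ln(e(1+w\gamma))}\Big\rfloor,\qquad r=\lfloor wk\gamma\rfloor .$$

Then $w\to\infty$, $k\sim\log_\gamma m$ and $r=o(n)$. By (13), Lemma 2 applies, and it gives $d\ge(1-o(1))k\gamma$. Finally, $d=o(n)$ implies $C\sim n/d$. ∎

When $m=n$, the condition $n/(\gamma\log_\gamma m)\to\infty$ follows from the other two. This gives the last row of the table in Section 1.1.

### 5.3 Boolean Records

For two record values, the single-client problem can be solved exactly.

**Theorem 3.** *For $n=2$, every $m\ge2$ and every $\gamma>1$,*

$$C=\frac1{\gamma^{\lfloor m/2\rfloor}+\gamma^{\lfloor(m-1)/2\rfloor}-2}.$$

**Proof.** Put $k=\lfloor m/2\rfloor$, $l=\lfloor(m-1)/2\rfloor$ and $G=(\gamma^k+\gamma^l)/2$. We must show that $d=1-1/G$.

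After projecting onto $\mathbf 1^\perp$, we may write $g(v)=\chi(v)(e_2-e_1)$. With $\delta=\chi(f(2))-\chi(f(1))$, the ratio in (2) becomes $(E\delta)^2/E\delta^2$.

Regard each key as a directed edge from $f(1)$ to $f(2)$, weighted by its probability. By repeatedly removing cycles, including loops, split these weights into a circulation of mass $\kappa$ and an acyclic part of mass $1-\kappa$. The circulation contributes nothing to $E\delta$, so Cauchy–Schwarz gives

$$(E\delta)^2\le(1-\kappa)\,E\delta^2 .$$

Number the reports so that all acyclic edges point upward. Let $x_j$ be the acyclic mass with tail at most $j$. Let $\kappa_j$ be the circulation mass with tail at most $j$, which equals the circulation mass with head at most $j$. Admissibility gives

$$x_j+\kappa_j=P(f(1)\le j)\le\gamma P(f(2)\le j)\le\gamma(x_{j-1}+\kappa_j).$$

By induction, $x_j\le(\gamma^j-1)\kappa_j$. Symmetrically, the acyclic mass with head among the top $j$ reports is at most $(\gamma^j-1)\kappa'_j$, where $\kappa_j'$ is the circulation mass with head among those reports.

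Since $k+l=m-1$, every upward edge has its tail among the bottom $k$ reports or its head among the top $l$. The same holds with $k$ and $l$ exchanged. Averaging the two resulting bounds, and using $l\le k\le m/2$, we get

$$1-\kappa\le(G-1)(\kappa_k+\kappa_k')\le(G-1)\kappa .$$

Thus $\kappa\ge1/G$, and so $d\le1-1/G$.

For equality, give the edge $j\to j+1$ weight $\gamma^{\min\{j-1,\,m-1-j\}}$, and put loops of weight $1/(\gamma-1)$ at $1$ and at $m$. At each report, the incoming and outgoing weights are within a factor $\gamma$ of each other. After normalization, the distribution is therefore admissible. The path has total weight $2(G-1)/(\gamma-1)$, so the loops have probability $1/G$. The choice $\chi(v)=v$ attains the ratio $1-1/G$. ∎

For $m=2$, this value agrees with (5). The coordinated gamma-diagonal scheme is therefore asymptotically optimal among collusion-proof schemes with one-bit records and one-bit reports.

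## 6 Performance Analysis

The benchmark for independent perturbation is subset selection, the optimal local scheme [3, 5]. On a fixed database, its error per client is (see [4, Theorem 3.3])

$$\min_{1\le k<n}\ \frac{(n-1)^2(k\gamma+n-k)^2}{k(n-k)(\gamma-1)^2\,n}-s .$$

This is asymptotic to $4\gamma n/(\gamma-1)^2$ when $n/\gamma\to\infty$. Comparison with Theorem 2(b) gives the gain of $4\log_\gamma n$ stated in the abstract.

For a numerical illustration, we take the CENSUS parameters of [1], namely $n=2000$ and $\gamma=19$.

| Scheme | Limiting error per client |
|---|---|
| DET-GD or RAN-GD [1] | 12,562 |
| Subset selection | 468 |
| Coordinated gamma-diagonal | 111 |
| Optimal collusion-proof square matrices | between 14 and 90 |

In the last row, the lower bound comes from (12), and the upper bound from Lemma 2 with $k=2$ and $r=62$.

These figures are computed limits as $N\to\infty$. Our lower-order terms depend heavily on $n$, $m$ and the privacy slack $\beta$, and we do not claim these gains for the roughly 50,000 records of that dataset.

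## 7 Related Work

The amplification constraint is due to Evfimievski, Gehrke and Srikant [2]. The proposal to randomize the matrix, and the observation that unequal matrices reduce the variance of the reports, come from Agrawal and Haritsa [1]. For independent clients, Ye and Barg [3] determined the optimal asymptotic error, Park, Nam and Lee [4] attained it with block designs, and Pan [5] proved strict optimality results for frequency estimation. The expected matrix in Lemma 2 is a multiset version of subset selection.

Two recent schemes correlate one-bit reports within pairs of clients. Joint randomized response [6] reduces the variance on unbalanced databases, but retains the leading variance of ordinary randomized response on balanced ones. CorBin-FL [7] optimizes the coupling of a pair, with its local guarantee stated for each report separately. Theorems 1 and 3 give the best worst-case constant for boolean data under arbitrary dependence and additive reconstruction, and attain it with a collusion-proof scheme.

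For real-valued reports, Vithana et al. [8] optimized correlated Gaussian noise against collusion and dropouts, using linear decoders. Our conditional privacy definition is analogous to theirs. Pathegama et al. [9] showed that correlated noise can approach the optimal centralized cost for sums under pure differential privacy. Lemma 1 adapts the noise-cancellation idea of this line of work to finite sets of keys. Chen et al. [10] studied the communication needed for frequency estimation under secure aggregation constraints. Our lower bounds assume only the amplification guarantee, and identify the optimal leading constant for each report size. One-round computation with shared secret randomness goes back to Feige, Kilian and Naor [15].

Several of our tools are borrowed. The decomposition of randomized response into truthful and uniform reports also underlies the privacy blanket of [11]. The last step of Section 4 is a variant of the van Trees argument [13]. Inequality (10) is the standard duality between Dirichlet forms and summed correlations for reversible chains [14], and (11) is the usual information bound on the memory of a streaming algorithm.

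## 8 Conclusions and Future Work

We have determined the asymptotic accuracy available from jointly randomized perturbation matrices when privacy must withstand collusion. The problem reduces to one about a single client, in which the variance due to the key alone is free. For the gamma-diagonal matrix, this replaces the square of the condition number by its first power. In the large-domain regime of Theorem 2(b), multiset keys gain a further factor of $\log_\gamma n$ with square matrices, and no collusion-proof scheme gains asymptotically more.

Three questions remain open. First, our lower bound for non-additive reconstruction uses resistance to collusion, and we do not know the optimal error when only the reports must be private. Second, the leading constant of $d$ for fixed $\gamma$ and large domains is undetermined. Third, a practical scheme would need sharp bounds for moderate $N$ and an efficient way to replace the dealer.
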